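\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\newcommand{\ve}{\bm{e}}\newcommand{\vg}{\bm{g}}\newcommand{\vh}{\bm{h}}
\newcommand{\vq}{\bm{q}}\newcommand{\vr}{\bm{r}}\newcommand{\vs}{\bm{s}}
\newcommand{\vt}{\bm{t}}\newcommand{\vu}{\bm{u}}\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}\newcommand{\mL}{\mathbf{L}}\newcommand{\mP}{\mathbf{P}}
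\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mT}{\mathbf{T}}\newcommand{\mU}{\mathbf{U}}
\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}\newcommand{\mS}{\mathbf{\Sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The optimal generalization error of post-training quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization algorithms such as OPTQ use $m$ calibration samples to round $N$ weights and are then judged on unseen inputs. We ask how much any algorithm can gain from these samples. The answer is governed by $\rho_m$, the expected squared distance from a test point to their span. Take any data distribution with finite second moment, in a randomly rotated basis. In the low-sample regime $N^{-1}\sum_{k<m}\rho_k=o(\rho_m)$, we prove that the best possible generalization error is $(1+o(1))\delta^2\rho_m/12$ on a grid of step $\delta$, and $(1+o(1))2^{-2b}\rho_m$ over all codes that spend $b$ bits per Gaussian weight. A single-pass algorithm attains the grid optimum at every bit width, including one bit, and never clips. OPTQ attains it on an unbounded grid once its damping term is replaced by a rule that discards samples. For Gaussian data with eigenvalues $k^{-\alpha}$, $1<\alpha<2$, both algorithms achieve the optimal order $\min\{m,N\}^{1-\alpha}$ at every sample size, while two recommended choices of damping lose a polynomial factor. We also obtain the optimal rate for the partial rounding problem behind DiscQuant, with no rotation.
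\end{abstract}

\section{Introduction}

Post-training quantization (PTQ) shrinks a trained neural network by moving its weights to a coarse grid. Rounding each weight to the nearest grid point (RTN) needs no data. Methods such as OPTQ, also called GPTQ \citep{frantar}, do better by using a calibration dataset to make the rounding errors cancel. They are often preceded by a random rotation of the layer, as in QuIP \citep{quip}. Since the quantized network is used on new inputs, the basic question is how far $m$ calibration samples can reduce the error on a test point, and which algorithm gets there.

Most of the theory concerns the error on the calibration set, or assumes a known covariance. This includes upper bounds for OPTQ \citep{quip,zhang} and for null-space preprocessing \citep{maly}, rate--distortion limits \citep{watersic,ordentlich}, and the minimax lower bounds of \citet{saab}. \citet{lybrand} control a greedy algorithm for Gaussian data on test points in the span of the samples. Two works are closest to our question. \citet{george} bound the generalization error of OPTQ for bounded data and an unbounded alphabet, and recommend a damping parameter $\lambda$ on that basis. \citet{discquant} round all but $O(m)$ weights with error $m^{-\min\{1/2,\alpha-1\}}\log^2N$, assuming a fourth moment condition and eigenvalues decaying like $k^{-\alpha}$. Both analyze particular algorithms. We know of no earlier result that identifies the best generalization error achievable from $m$ samples.

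We prove upper and lower bounds that hold for each distribution separately and need only a second moment. In the low-sample regime they agree, including the constant: \emph{optimal use of the calibration data multiplies the error of the best data-free quantizer by the fraction of the data's energy that the span of the samples misses} (Corollary~\ref{cor:law}). This holds for scalar grids of any bit width and for general codes. The bounds have three further consequences. First, the rate of \citet{discquant} improves to $m^{1-\alpha}$, which is optimal (Theorem~\ref{thm:walk}). Second, under a fourth moment condition and for every covariance, $N$ samples and up-or-down rounding come within a constant factor of OPTQ run with the exact covariance and an unbounded alphabet (Proposition~\ref{prop:oracle}). Third, on power-law spectra with $1<\alpha<2$, the damping recommended by \citet{george} divides the optimal exponent by at least $\alpha$, and a different regularization restores it (Theorem~\ref{thm:power}).

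\subsection{Notation}

Bold lowercase letters are vectors and bold uppercase letters are matrices. We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the Loewner order, and $t_+=\max\{t,0\}$. The orthogonal projections onto a subspace $V$ and its complement are $\mP_V$ and $\mP_V^\perp$. For an index set $S$, the vector $\vu_S$ keeps the coordinates in $S$ and the matrix $\mG_S$ keeps the rows in $S$. The matrix $\diag\mK$ is the diagonal part of $\mK$. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless we say otherwise.

\section{Setting}\label{sec:setting}

Let $\vx,\vx^{(1)},\vx^{(2)},\ldots$ be i.i.d.\ in $\R^N$ with $\mS=\ev\vx\vx^\T$ finite. Write $\mu_1\ge\dots\ge\mu_N$ for the eigenvalues of $\mS$ and $\tau_k=\sum_{j>k}\mu_j$ for their tails. With $V_k$ the span of the first $k$ samples, define
\begin{equation}
\rho_k=\ev\dist(\vx,V_k)^2,\qquad
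\bar\rho_m=\frac1N\sum_{k=0}^{\min\{m,N\}-1}\rho_k .
\end{equation}
The sequence $\rho_k$ is nonincreasing and starts at $\rho_0=\tr\mS$. Leave-one-out on $k+1$ samples estimates it without bias. If $\vx$ is drawn from the rows of a Hadamard matrix, as in the experiments of \citet{george}, then $\rho_k/\rho_0$ is the probability of drawing a row not yet seen.

Except in Theorem~\ref{thm:walk}, we work in a random basis. Let $\mU$ be a Haar orthogonal matrix and $\vw\in\R^N$ a weight vector, with $\mU$, $\vw$ and the data independent. A \emph{quantizer} is any possibly randomized rule that receives $\vw$ and the $m\times N$ matrix $\mX$ with rows $(\mU\vx^{(i)})^\T$, and returns a vector $\vq$. Its generalization error is
\begin{equation}
\Err=\ev\ip{\mU\vx}{\vr}^2,\qquad \vr=\vq-\vw,
\end{equation}
where the expectation is over all the randomness. We call $\vw$ \emph{uniform modulo $\delta$} if its image in $(\R/\delta\Z)^N$ is uniform. For such weights RTN has error $\delta^2\rho_0/12$.

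Any fixed layer with weights $\vw^\circ$ can be put in this form. Rotate it, draw a shift $\bm d$ uniformly from $[0,\delta)^N$, quantize $\mU\vw^\circ+\bm d$, and subtract $\bm d$. The residues modulo $\delta$ are then uniform and independent of $\mU$. In our grid algorithms $\vr$ depends on the weights only through these residues, so their guarantees apply to every layer. In the other direction, a lower bound on $\Err$ holds for the worst orientation of the distribution, even if the quantizer knows the distribution up to rotation.

\subsection{OPTQ and truncated OPTQ}

OPTQ uses directions $\vv^{(1)},\ldots,\vv^{(N)}$ satisfying
\begin{equation}\label{eq:tri}
v^{(i)}_l=0\quad(l<i),\qquad v^{(i)}_i=1.
\end{equation}
Starting from $\vw$, step $i$ adds the multiple $\theta_i\vv^{(i)}$ that moves coordinate $i$ to the nearest point of $\delta\Z$. Just before this step, that coordinate equals $w_i$ plus a function of $\theta_1,\ldots,\theta_{i-1}$. So if $\vw$ is uniform modulo $\delta$ and independent of the directions, the $\theta_i$ are i.i.d.\ uniform on $[-\delta/2,\delta/2]$, and
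\begin{equation}\label{eq:cov}
\ev_{\vw}\,\vr\vr^\T=\frac{\delta^2}{12}\sum_{i=1}^N\vv^{(i)}{\vv^{(i)}}^\T .
\end{equation}
Standard OPTQ chooses $\vv^{(i)}$ to minimize $\vv^\T\mH\vv$ subject to \eqref{eq:tri}, where $\mH=\mX^\T\mX+\lambda\mI$ and $\lambda>0$.

\emph{Truncated OPTQ} has no damping parameter. When $n=N-i+1$ weights remain, it takes $\vv^{(i)}$ to be the shortest vector that satisfies \eqref{eq:tri} and is orthogonal to the first $\min\{m,\lfloor n/2-1\rfloor_+\}$ rows of $\mX$.

\subsection{Steered rounding}

OPTQ can push a weight outside a finite alphabet. Our second algorithm always returns an endpoint of a grid cell containing $w_i$, so it never clips weights that start within range. Set $K=400$. If $m>N/K$, keep only $\lfloor N/K\rfloor$ samples, and use RTN if that number is zero. Define the \emph{levels} $m_s=\lfloor m/2^s\rfloor$ for $s\ge0$, ending with the first zero, and the \emph{blocks} $I_s=\{m_{s+1}+1,\ldots,m_s\}$.

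\begin{enumerate}
\item Apply Gram--Schmidt to the rows of $\mX$. If a row lies in the span of the vectors already produced, use a uniformly random unit vector orthogonal to them. Mix the vectors within each block by an independent Haar matrix, and call the resulting $m\times N$ matrix $\mQ$.
\item Draw an independent standard Gaussian $m\times N$ matrix $\mathbf\Gamma$. Let $\mL$ be the lower triangular Cholesky factor of $\mathbf\Gamma\mathbf\Gamma^\T$, and put $\mG=\mL\mQ$.
\item Let $n_0=\min\{N,\lceil K\sqrt{N(m+\log N)}\rceil\}$. Round the first $N-n_0$ weights by RTN, and call their error vector $\ve$.
\item Visit the other weights in order. At index $i$, with $n=N-i+1$ remaining, let $j(n)$ be the largest level that is at most $n/K$. Round $w_i$ down if
\begin{equation}\label{eq:rule}
\sum_{l\le j(n)}G_{li}\sum_{i'<i}G_{li'}r_{i'}>0,
\end{equation}
and round it up otherwise.
\end{enumerate}

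The first two steps cost $O(Nm^2)$ operations per layer, and the last two cost $O(Nm)$ per weight vector. Rule \eqref{eq:rule} is related to greedy path following \citep{lybrand} and to online balancing of random vectors \citep{bansalspencer}. Releasing constraints as the free variables run out is a standard idea in discrepancy theory; see for example \citet{larsen}. Steps 1 and 2 let us use these ideas on an arbitrary distribution. Steering only $n_0$ of the weights is what gives the sharp constant.

\section{Main results}

We start with a limit on all quantizers, regardless of running time.

\begin{theorem}\label{thm:lower}
Let $1\le m<N$, and let the distribution of $\vx$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $\vw$ be uniform modulo $\delta$ and let $B\ge1$. Every quantizer with $\vq\in\delta\Z^N$ and $\|\vr\|\le B\delta\sqrt N$ satisfies
\begin{equation}\label{eq:lower}
\Err\ge\delta^2\rho_m\left(\frac1{12}-2\sqrt{\frac mN\log\frac{3BN}{m}}\right).
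\end{equation}
If $\mu_N>0$, this holds with no restriction on $\|\vr\|$ for $B^2=\rho_0/(N\mu_N)$.
\item[(b)] Let $\vw\sim\mathcal N(0,\mI)$. Call a quantizer a \emph{rate-$b$ code} if $\vq$ is a function of $\mX$ and of a discrete message whose entropy is at most $bN$ bits for each value of $\mX$. Every rate-$b$ code satisfies
\begin{equation}
\Err\ge 2^{-2bN/(N-m)}\rho_m .
\end{equation}
\end{enumerate}
\end{theorem}

An alphabet of $2^b$ consecutive grid points whose range contains the weights gives $B=2^b$ in part (a). Part (b) also covers vector quantizers, entropy coding, and data-dependent scales and transforms. The proof is in Appendix~\ref{app:lower}. Our next theorem, proved in Appendix~\ref{app:upper}, shows that the algorithms of Section~\ref{sec:setting} have the same leading term.

\begin{theorem}\label{thm:upper}
Let $m\ge1$, and let the distribution of $\vx$ be arbitrary.
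\begin{enumerate}
\item[(a)] If $\vw$ is uniform modulo $\delta$, truncated OPTQ satisfies
\begin{equation}
\Err\le\frac{\delta^2}{12}\left[\Big(1+\frac{2m}{N}\Big(\log\frac Nm\Big)_+\Big)\rho_m+8\bar\rho_m\right].
\end{equation}
\item[(b)] For every fixed $\vw$ and $m\le N/400$, steered rounding satisfies
\begin{equation}\label{eq:steer}
\Err\le\left(\frac{\|\ve\|^2}{N}+C\delta^2\sqrt{\frac{m+\log N}{N}}\right)\rho_m+C\delta^2\bar\rho_m .
\end{equation}
This remains true if RTN in step 3 is replaced by any data-independent quantizer with $\|\ve\|^2\le N\delta^2$. For $m>N/400$, steered rounding satisfies $\Err\le C\delta^2\bar\rho_m$.
\end{enumerate}
\end{theorem}

Together the two theorems determine the optimal error.

\begin{corollary}\label{cor:law}
Consider any sequence of dimensions, sample sizes and distributions with $\bar\rho_m/\rho_m\to0$.
\begin{enumerate}
\item[(a)] Fix an integer $b\ge1$ and an alphabet of $2^b$ consecutive points of $\delta\Z$. Let the weights be i.i.d.\ uniform on its convex hull. Over all quantizers into this alphabet,
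\[
\inf\Err=(1+o(1))\,\frac{\delta^2}{12}\,\rho_m ,
\]
and steered rounding attains this value.
\item[(b)] Fix a real $b>0$ and let $\vw\sim\mathcal N(0,\mI)$. Over all rate-$b$ codes,
\[
\inf\Err=(1+o(1))\,2^{-2b}\rho_m .
\]
This value is attained by codes whose decoder does not see $\mX$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\bar\rho_m\ge\rho_m\min\{m,N\}/N$, we have $m=o(N)$ and $n_0=o(N)$. Theorem~\ref{thm:lower} gives both lower bounds. For the upper bound in (a), average \eqref{eq:steer} over $\vw$ and use $\ev\|\ve\|^2\le N\delta^2/12$.

For (b), fix $0<b'<b$. Shannon's theorem for the Gaussian source \citep[Chapter 10]{cover} gives a codebook in $\R^{N-n_0}$ of size at most $2^{b'N}$ with nearest-codeword error $\ev\|\ve\|^2\le(2^{-2b'}+o(1))N$. Add the zero codeword, so that $\|\ve\|\le\|\vw\|$. Use this codebook in step 3 and take $\delta=2$. Given $\mX$, each of the last $n_0$ outputs is an integer with bounded second moment, and hence bounded entropy. The message therefore has entropy at most $b'N+Cn_0\le bN$ for large $N$. When $\|\vw\|^2\le4N$ we apply \eqref{eq:steer}. Otherwise the conditional error is at most $\rho_0(\|\vw\|^2+4N)$, which contributes at most $Ce^{-cN}\rho_0=O(\bar\rho_m)$ to the mean. Finally let $b'$ increase to $b$.
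\end{proof}

A sufficient condition for the hypothesis is $m/N=o(\rho_m/\rho_0)$: the fraction of dimensions sampled is small compared with the fraction of energy missed. For Gaussian data with $\mu_k=k^{-\alpha}$ and $1<\alpha<2$, Lemma~\ref{lem:spectral} shows that the hypothesis holds whenever $m=o(N)$.

The next theorem gives up a constant factor in order to dispense with the Haar rotation and the uniform grid. Its proof, in Appendix~\ref{app:walk}, uses the sub-isotropic random walks of \citet{bansalgarg} and \citet{bansal}.

\begin{theorem}\label{thm:walk}
Let $1\le m\le N/2$, and let each $w_i$ lie in an interval of length at most $\delta$. The weights and intervals may depend on the calibration data. There is a random walk in the product of these intervals, computed from the unrotated samples, with the following properties. It takes at most $2N^2$ steps in expectation, and each step solves one semidefinite feasibility problem.
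\begin{enumerate}
\item[(a)] It reaches a point $\vy$ with fewer than $2m$ coordinates away from the endpoints, and
\[
\ev\ip{\vx}{\vy-\vw}^2\le\tfrac12\delta^2\rho_m .
\]
\item[(b)] It ends at a vertex $\vq$ with $\ev\vr\vr^\T\preceq\frac12\delta^2\mI$ and
$\ev\ip{\vx}{\vr}^2\le\frac12\delta^2(\rho_m+4m\max_i\Sigma_{ii})$.
\item[(c)] If $\mU$ is a normalized Hadamard matrix with independent random column signs and the walk is run on the rotated samples, then
\[
\ev\ip{\mU\vx}{\vr}^2\le\frac{\delta^2}{2}\rho_m+\frac{24\delta^2}{N}\sum_{k=0}^{m-1}\rho_k\log\frac{N}{k+1}.
\]
Here the weights and intervals may also depend on $\mU$.
\end{enumerate}
\end{theorem}

Part (a) is the setting of \citet{discquant}, where $\vx$ is a per-sample gradient and $N$ counts all weights in the network. Under their assumptions, Lemma~\ref{lem:spectral} turns (a) into an expected error of $O(\delta^2\mu_1m^{1-\alpha})$ for every $\alpha>1$. This removes both the $\log^2N$ factor and the saturation at $m^{-1/2}$. The rate is optimal for $m\le cN$, because the lower bound survives when $2m$ coordinates are left unrounded (Appendix~\ref{app:lower}). The covariance bound in (b) gives error at most $\frac12\delta^2\ev\|\vz\|^2$ for an independent test point $\vz$ from any distribution. Thus the protection against distribution shift that \citet{george} obtain from a large $\lambda$ is available here at no extra cost.

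\section{Choosing the regularization}

Throughout this section $\vw$ is uniform modulo $\delta$.

\subsection{Comparison with OPTQ}

We first relate $\rho_m$ to the spectrum. Call the distribution \emph{$\beta$-regular} if $\ev\ip{\vx}{\vu}^4\le\beta(\ev\ip{\vx}{\vu}^2)^2$ for all $\vu$, where $\beta\ge1$. Gaussian distributions are $3$-regular. The argument below follows the analysis of randomized range finders \citep{halko}.

\begin{lemma}\label{lem:spectral}
We always have $\rho_m\ge\tau_m$. For a $\beta$-regular distribution,
\[
\rho_m\le2\tau_{\lfloor cm/\beta\rfloor}+2e^{-cm/\beta}\rho_0 .
\]
\end{lemma}

\begin{proof}
Every subspace $V$ of dimension at most $m$ has $\tr(\mP_V^\perp\mS)\ge\tau_m$, which is the first claim.

Let $k=\min\{\lfloor cm/\beta\rfloor,\operatorname{rank}\mS\}$. The case $k=0$ is trivial. Let $\vy\in\R^k$ hold the top $k$ principal components of $\vx$, scaled so that $\ev\vy\vy^\T=\mI$, and let $\vt$ hold the other components. Then $\ev\vt\vy^\T=0$ and $\ev\|\vt\|^2=\tau_k$. Stack the corresponding parts of the samples as the rows of $\mY$ and $\mT$. By \citet[Theorem 3.1]{oliveira}, for a small enough $c\le1/4$, any $m$ i.i.d.\ isotropic $\beta$-regular vectors in dimension $k\le cm/\beta$ satisfy $\mY^\T\mY\succeq\frac m2\mI$ with probability at least $1-2e^{-cm/\beta}$.

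On this event, combine the samples with coefficients $\mY(\mY^\T\mY)^{-1}\vy$. This reproduces the top $k$ components of $\vx$, so
\[
\ev_{\vx}\dist(\vx,V_m)^2\le\ev_{\vx}\|\vt-\mT^\T\mY(\mY^\T\mY)^{-1}\vy\|^2\le\tau_k+\frac4{m^2}\|\mT^\T\mY\|_{\rm F}^2 .
\]
The matrix $\mT^\T\mY$ is a sum of independent centered terms. Cauchy--Schwarz in each entry gives $\ev\|\mT^\T\mY\|_{\rm F}^2=m\,\ev\|\vt\|^2\|\vy\|^2\le m\beta k\tau_k\le m^2\tau_k/4$. Off the event we use $\ev_{\vx}\dist(\vx,V_m)^2\le\rho_0$.
\end{proof}

When $m$ is at least of order $N$, a natural benchmark is OPTQ with perfect information and no clipping.

\begin{proposition}\label{prop:oracle}
OPTQ with any directions \eqref{eq:tri} chosen independently of $\vw$, even with knowledge of $\mU$ and $\mS$, has
\[
\Err\ge\frac{\delta^2}{12N}\sum_{k=1}^Nk\mu_k .
\]
For a $\beta$-regular distribution and $m>N/400$, steered rounding has error at most $C\beta$ times this lower bound.
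\end{proposition}

\begin{proof}
Let $\vu^{(l)}$ be row $l$ of $\mU$, and let $\mP$ project onto the orthogonal complement of $\{\mS^{1/2}\vu^{(l)}:l>i\}$. By \eqref{eq:tri}, $\|\mS^{1/2}\mU^\T\vv^{(i)}\|\ge\|\mP\mS^{1/2}\vu^{(i)}\|$. Given the later rows, $\vu^{(i)}$ is a uniform unit vector in their $i$-dimensional complement, and $\mP\mS^{1/2}$ annihilates those rows. Hence the conditional mean of $\|\mP\mS^{1/2}\vu^{(i)}\|^2$ is $\tr(\mP\mS)/i\ge\tau_{N-i}/N$. Now use \eqref{eq:cov} and $\sum_{k\ge0}\tau_k=\sum_kk\mu_k$. For the second claim, summing Lemma~\ref{lem:spectral} gives $N\bar\rho_m\le C\beta\sum_{k\ge0}\tau_k$, and Theorem~\ref{thm:upper}(b) applies.
\end{proof}

Damping has a further cost.

\begin{proposition}\label{prop:damping}
Let $\lambda>0$ be a function of $\mX$ with $\prob(\lambda\ge\lambda_0)\ge1/2$. Then OPTQ with damping $\lambda$ has
\[
\Err\ge\frac{\delta^2}{96}\sum_{k=1}^N\min\Big\{\mu_k,\frac{\lambda_0}{4m}\Big\}.
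\]
\end{proposition}

\begin{proof}
By optimality, $\mH\vv^{(i)}$ vanishes in the coordinates after $i$. The directions are therefore $\mH$-orthogonal. Since $d_i={\vv^{(i)}}^\T\mH\vv^{(i)}\ge\lambda$,
\[
\lambda\mH^{-1}=\sum_i\frac{\lambda}{d_i}\vv^{(i)}{\vv^{(i)}}^\T\preceq\sum_i\vv^{(i)}{\vv^{(i)}}^\T .
\]
Let $\vu^{(k)}$ be $\mU$ times the $k$-th unit eigenvector of $\mS$. From \eqref{eq:cov} and the inequality $\vu^\T\mH^{-1}\vu\ge1/(\vu^\T\mH\vu)$ for unit vectors,
\[
\Err\ge\frac{\delta^2}{12}\sum_k\mu_k\,\ev\frac{\lambda}{\|\mX\vu^{(k)}\|^2+\lambda}.
\]
By Markov's inequality, $\|\mX\vu^{(k)}\|^2\le4m\mu_k$ and $\lambda\ge\lambda_0$ hold together with probability at least $1/4$. Finally, $\mu_k\lambda_0/(4m\mu_k+\lambda_0)\ge\frac12\min\{\mu_k,\lambda_0/(4m)\}$.
\end{proof}

\subsection{Power-law spectra}

For $m\le N$, the recommendation of \citet{george} is $\lambda=\|\mX\|_{\rm F}^2/m$. The default of \citet{frantar} is $\lambda=0.01\|\mX\|_{\rm F}^2/N$. We can now compare both with the optimum.

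\begin{theorem}\label{thm:power}
Let $\vx$ be centered Gaussian with $\mu_k=k^{-\alpha}$, $\alpha>1$, and put $M=\min\{m,N\}$. With constants depending only on $\alpha$, the following hold for all $m,N\ge1$.
\begin{enumerate}
\item[(a)] Every quantizer into $\delta\Z^N$ has $\Err\ge c\delta^2M^{1-\alpha}$.
\item[(b)] Truncated OPTQ and steered rounding have $\Err\le C\delta^2M^{1-\alpha}$ if $\alpha<2$. The bound gains an additive term $C\delta^2\log(2M)/N$ if $\alpha=2$, and $C\delta^2/N$ if $\alpha>2$.
\item[(c)] OPTQ with $\lambda=\|\mX\|_{\rm F}^2/m$ and $m\le N$ has $\Err\ge c\delta^2m^{(1-\alpha)/\alpha}$. With $\lambda=0.01\|\mX\|_{\rm F}^2/N$ it has $\Err\ge c\delta^2N^{(1-\alpha)/\alpha}$ for every $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $m\le N/2$, the tail $\tau_m$ has order $m^{1-\alpha}$. Apply \eqref{eq:general-lower} from Appendix~\ref{app:lower} with $t=\tau_m$ and $B^2=\max\{1,\tau_mN^{\alpha-1}\}\le C(N/m)^{\alpha-1}$. It gives $\Err\ge\delta^2\tau_m/24$ once $m/N$ is below a constant depending on $\alpha$. For larger $m$, use $\Err\ge\mu_N\ev\|\vr\|^2\ge\delta^2N^{1-\alpha}/12$.

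(b) Lemma~\ref{lem:spectral} gives $\rho_k\le C(k+1)^{1-\alpha}$. Substitute this in Theorem~\ref{thm:upper}.

(c) The top principal component alone shows that $\|\mX\|_{\rm F}^2$ dominates a $\chi^2_m$ variable, whose median is at least $m/3$. Apply Proposition~\ref{prop:damping} with $\lambda_0=1/3$ and keep the terms $k\le m^{1/\alpha}$. For the second claim take $\lambda_0=m/(300N)$ and keep $k\le N^{1/\alpha}$.
\end{proof}

For example, at $\alpha=3/2$ and $m=N$ the optimal error has order $\delta^2N^{-1/2}$, while both damping rules give at least $c\delta^2N^{-1/3}$.

For $\alpha>2$, the term $\bar\rho_m$ stops our bounds at order $\delta^2/N$. Our last result shows that this floor is computational. Exhaustive search passes it, but under a standard lattice assumption no efficient algorithm passes it by a power of $N$.

\begin{proposition}\label{prop:gap}
Let $\vw$ be uniform on $[0,\delta)^N$.
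\begin{enumerate}
\item[(a)] Let $1\le m\le cN$. There is an exponential-time quantizer, rounding each weight up or down, such that for every distribution
\[
\ev\big[\ip{\mU\vx}{\vr}^2\,1_{\mathcal E}\big]\le\delta^2\big(2\rho_m+4e^{-cN/m}\rho_0\big).
\]
Here $\mathcal E$ is an event independent of $\vx$ with probability at least $1-Cm/N$.
\item[(b)] Fix $\alpha>2$ and $\epsilon\in(0,1]$, and let $\mS=\diag(k^{-\alpha})_{k\le N}$. Suppose a polynomial-time algorithm, given $\vw$ and $\mU\mS\mU^\T$, finds $\vq\in\delta\Z^N$ with $\vr^\T\mU\mS\mU^\T\vr\le\delta^2N^{-1-\epsilon}$ with probability at least $0.9$ for all large $N$. Then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.
\end{enumerate}
\end{proposition}

For Gaussian data with this spectrum and $m=\lceil N^a\rceil$, $1/(\alpha-1)<a<1$, part (a) and Markov's inequality achieve the accuracy in part (b) whenever $\epsilon<a(\alpha-1)-1$. Both parts adapt known techniques, which are credited in Appendix~\ref{app:gap}.

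\section{Conclusion}

In a random basis and with few samples, a calibration set is worth exactly the energy that its span captures. This holds for every distribution, and the limit can be reached at any bit width without clipping or tuning. For OPTQ, discarding samples as the weights run out reaches the limit, whereas the recommended damping can miss it by a polynomial factor.

The sharp constants require $\bar\rho_m=o(\rho_m)$. For $m$ of order $N$ or larger, we prove optimality up to constants for power laws with $1<\alpha<2$, and for general spectra only a comparison with ideal OPTQ. Our lower bounds average over orientations, so they do not exclude gains from prior knowledge of the basis. We have not optimized the constants in steered rounding or tested the algorithms on trained networks.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a subspace $V$, write $\rho(V)=\ev_{\vx}\dist(\vx,V)^2$. The following identity drives both the lower and the upper bounds.

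\begin{lemma}\label{lem:sym}
Let $\mathcal F$ be a $\sigma$-field independent of $(\mU,\vx)$, and let $V$ be an $\mathcal F$-measurable subspace of dimension $d<N$. Let $\mathcal G$ be generated by $\mathcal F$ and the restriction of $\mU$ to $V$. For every $\mathcal G$-measurable $\vr$,
\[
\ev[\ip{\mU\vx}{\vr}^2\mid\mathcal G]
=\ev[\ip{\mU\mP_V\vx}{\vr}^2\mid\mathcal G]+\frac{\rho(V)}{N-d}\,\|\mP_{\mU V}^\perp\vr\|^2 .
\]
\end{lemma}

\begin{proof}
Given $\mathcal G$ and $\vx$, the restriction of $\mU$ to $V^\perp$ is a uniform isometry onto $(\mU V)^\perp$. So $\mU\mP_V^\perp\vx$ is uniform on the sphere of radius $\dist(\vx,V)$ in that space. It has mean zero and second moment $\dist(\vx,V)^2\mP_{\mU V}^\perp/(N-d)$. Expand the square and average over $\vx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal F$ be generated by the unrotated samples, $\vw$, and the randomness of the quantizer. Take $V=V_m$ and $W=\mU V_m$. Lemma~\ref{lem:sym} gives
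\begin{equation}\label{eq:cond-lower}
\ev[\ip{\mU\vx}{\vr}^2\mid\mathcal G]\ge\frac{\rho(V)}{N-d}\|\mP_W^\perp\vr\|^2 .
\end{equation}

(a) Define
\[
F(\vz)=\dist(\vw+\vz,\delta\Z^N)^2,\qquad
F_*=\min\{F(\vz):\vz\in W,\ \|\vz\|\le B\delta\sqrt N\}.
\]
If $\|\vr\|\le B\delta\sqrt N$, the choice $\vz=\mP_W\vr$ shows that $\|\mP_W^\perp\vr\|^2=\|\vq-\vw-\vz\|^2\ge F_*$.

Condition on the samples and $\mU$. The ball defining $F_*$ has a net of radius $(m/N)\delta\sqrt N$ with at most $(3BN/m)^m$ points. The function $\sqrt F$ is $1$-Lipschitz and at most $\delta\sqrt N/2$, so passing to the net changes $F$ by at most $m\delta^2$. For fixed $\vz$, the variable $F(\vz)$ is a sum of $N$ independent terms in $[0,\delta^2/4]$, each with mean $\delta^2/12$. By Hoeffding's lemma it is subgaussian with variance proxy $N\delta^4/64$. The maximal inequality for subgaussian variables yields
\begin{equation}\label{eq:Fstar}
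\ev_{\vw}F_*\ge\frac{N\delta^2}{12}-m\delta^2-\frac{\delta^2}{8}\sqrt{2Nm\log\frac{3BN}m}
\ge N\delta^2\left(\frac1{12}-2\sqrt{\frac mN\log\frac{3BN}m}\right).
\end{equation}
Multiplying by $\rho(V)/N$ and averaging proves \eqref{eq:lower}.

Now drop the restriction on $\vr$. Let $t$ be a function of the samples with $0\le t\le\rho(V)$ and $t\le B^2N\mu_N$. If $\|\vr\|>B\delta\sqrt N$, the left side of \eqref{eq:cond-lower} is at least $\mu_N\|\vr\|^2\ge t\delta^2\ge tF_*/N$. Otherwise it is at least $tF_*/N$ by the argument above. So every quantizer into $\delta\Z^N$ satisfies
\begin{equation}\label{eq:general-lower}
\Err\ge\delta^2\,\ev[t]\left(\frac1{12}-2\sqrt{\frac mN\log\frac{3BN}m}\right).
\end{equation}
Taking $t=\rho(V)\le\rho_0$ completes part (a).

(b) Condition on the samples and on $\mX$. Then $\mP_W^\perp\vw$ is standard Gaussian in dimension $N-d$, and its mutual information with $\mP_W^\perp\vq$ is at most $bN$ bits. The Gaussian rate--distortion bound \citep[Chapter 10]{cover} shows that the conditional mean of $\|\mP_W^\perp\vr\|^2$ is at least $(N-d)2^{-2bN/(N-d)}$. Insert this in \eqref{eq:cond-lower} and use $d\le m$.
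\end{proof}

The same argument covers a partial rounding $\vy$ as in Theorem~\ref{thm:walk}(a), when the intervals are grid cells. Such a point lies within $\delta\sqrt{2m}$ of a vertex of the cell containing $\vw$. With $B=1$ we obtain
\[
\|\mP_W^\perp(\vy-\vw)\|^2\ge\big(\sqrt{F_*}-\delta\sqrt{2m}\big)_+^2\ge F_*-\delta^2\sqrt{2mN}.
\]
By \eqref{eq:cond-lower} and \eqref{eq:Fstar}, its error is at least $\delta^2\rho_m/24$ for $m\le cN$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Truncated OPTQ}

Consider the step with $n$ weights remaining, and let $j$ be the number of samples it uses. Condition on the unrotated samples and put $d=\dim V_j\le j$. If $d=0$, then $\|\vv^{(i)}\|=1$. Otherwise $n\ge2j+2$. The vectors supported on the last $n$ coordinates and orthogonal to $\mU V_j$ form a uniformly random $(n-d)$-dimensional subspace of $\R^n$. If $\mP$ projects onto it, then $\vv^{(i)}$ is column $i$ of $\mP$ divided by $P_{ii}$. Hence $\|\vv^{(i)}\|^2=1/P_{ii}$, where $P_{ii}\sim\operatorname{Beta}((n-d)/2,d/2)$. Its mean is
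\[
\frac{n-2}{n-d-2}\le1+\frac{j}{n-j-2}.
\]
The direction depends only on the first $j$ rows of $\mX$ and is orthogonal to them. Lemma~\ref{lem:sym} with $V=V_j$ therefore gives
\begin{equation}\label{eq:step}
\ev\ip{\mU\vx}{\vv^{(i)}}^2\le\frac{\rho_j}{N-j}\Big(1+\frac{j}{n-j-2}\Big),
\end{equation}
where the last fraction is omitted if $j=0$.

At most three steps have $j=0$, and each contributes $\rho_0/N$. For $1\le j<m$, at most two steps use exactly $j$ samples. Each contributes at most $4\rho_j/N$, since $N-j\ge N/2$. These steps total at most $8\bar\rho_m$. The remaining steps, if there are any, have $j=m$ and $2m+2\le n\le N$. They total at most
\[
\frac{\rho_m}{N-m}\Big(N-2m-1+\sum_{t=m}^{N-m-2}\frac mt\Big)\le\rho_m\Big(1+\frac{2m}N\log\frac Nm\Big).
\]
Part (a) now follows from \eqref{eq:cov}.\qed

\subsection{Steered rounding}

Assume first that $m\le N/K$. Fix $\vw$ and $\ve$ with $\|\ve\|^2\le N\delta^2$. Note that $n_0\ge Km$ and
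\begin{equation}\label{eq:rnorm}
\|\vr\|^2\le\|\ve\|^2+n_0\delta^2\le2N\delta^2 .
\end{equation}
Our first lemma separates the data distribution from the rounding problem.

\begin{lemma}\label{lem:frame}
Carry out steps 1 and 2 with any partition of $\{1,\ldots,m\}$ into consecutive blocks. Then $\mG$ has i.i.d.\ standard Gaussian entries. For every $\vr$ that is a function of $(\mQ,\mL,\vw)$,
\begin{equation}\label{eq:frame}
\ev\ip{\mU\vx}{\vr}^2\le\frac{\rho_m}{N-m}\ev\|\vr\|^2+\sum_{\text{blocks }I}\frac{\rho_{\min I-1}}{|I|}\,\ev\|\mQ_I\vr\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Step 1 commutes with rotations in distribution. We may therefore apply it to the unrotated samples, obtaining orthonormal vectors $\vu^{(1)},\ldots,\vu^{(m)}$, and take the rows of $\mQ$ to be $\mU\vu^{(k)}$. Whatever these vectors are, $\mQ$ is uniform among matrices with orthonormal rows. So $(\mQ,\mL,\vw)$ is independent of the coefficients $a_k=\ip{\vx}{\vu^{(k)}}$. A standard Gaussian matrix is the product of its Cholesky factor and an independent uniform matrix with orthonormal rows. Thus $\mG$ is standard Gaussian.

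Apply Lemma~\ref{lem:sym} to the span $V$ of the $\vu^{(k)}$. Since $V\supseteq V_m$ and $\rho(V)$ is independent of $\vr$, the second term there has mean at most $\rho_m\ev\|\vr\|^2/(N-m)$. The first term has mean $\ev(\sum_ka_k(\mQ\vr)_k)^2$. Because of the Haar mixing, $\ev a_ka_l=0$ for $k\ne l$, and $\ev a_k^2$ is constant on each block. The vectors in block $I$ are orthogonal to $V_{\min I-1}$, so $\sum_{k\in I}\ev a_k^2\le\rho_{\min I-1}$. Independence now gives \eqref{eq:frame}.
\end{proof}

The second lemma concerns only the Gaussian matrix $\mG$.

\begin{lemma}\label{lem:drift}
For every level $m_s\ge1$, steered rounding satisfies $\ev\|\mG_{\le m_s}\vr\|^2\le C\delta^2m_s^2$.
\end{lemma}

\begin{proof}
When $n\le n_0$ weights remain, let $\vs^{(n)}\in\R^{j(n)}$ have entries $\sum_{i'\le N-n}G_{li'}r_{i'}$. Put $\kappa=1/20$ and
\[
Y_n=\|\vs^{(n)}\|,\qquad Z_n=(Y_n/\delta-\kappa n)_+ .
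\]
We will show that the excess $Z_n$ has bounded second moment.

\emph{The initial excess.} If $n_0=N$, then $Z_{n_0}=0$. Otherwise $Y_{n_0}$ has the law of $\|\ve\|\chi_m$, and $\kappa n_0\ge\sqrt N(\sqrt m+2\sqrt{\log N})$. Integrating the tail bound $\prob(\chi_m>\sqrt m+t)\le e^{-t^2/2}$ gives
\begin{equation}\label{eq:start}
\ev Z_{n_0}^2\le N\,\ev\big(\chi_m-\sqrt m-2\sqrt{\log N}\big)_+^2\le2/N .
\end{equation}

\emph{One step.} Let $K\le n\le n_0$ and $i=N-n+1$, and condition on the first $i-1$ columns of $\mG$. The vector $\vg=(G_{li})_{l\le j(n)}$ is standard Gaussian. Rule \eqref{eq:rule} ensures $r_i\ip{\vs^{(n)}}{\vg}\le0$. Discarding rows only decreases the norm, so
\begin{equation}\label{eq:onestep}
Y_{n-1}^2\le Y_n^2+2r_i\ip{\vs^{(n)}}{\vg}+\delta^2\|\vg\|^2 .
\end{equation}
Set $A=\kappa+\|\vg\|^2/(2\kappa n)$. We use the inequality $y\le(y^2+a^2)/(2a)$, valid for $a>0$.

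If $Z_n=0$, take $a=\kappa\delta n$. Then \eqref{eq:onestep} gives $Z_{n-1}\le A$.

If $Z_n>0$, let $\xi=\ip{\vs^{(n)}}{\vg}/Y_n$, which is standard Gaussian. One endpoint of the cell is at distance at least $\delta/2$ from $w_i$. Let $\zeta=\xi_+$ if the lower endpoint has this property, and $\zeta=(-\xi)_+$ otherwise. Then $r_i\xi\le-\delta\zeta/2$. Taking $a=Y_n>\kappa\delta n$ in \eqref{eq:onestep} gives
\[
Z_{n-1}\le(Z_n+A-\zeta/2)_+ .
\]

Since $1\le j(n)\le n/K$,
\[
\ev e^{2A}=e^{2\kappa}\Big(1-\frac2{\kappa n}\Big)^{-j(n)/2}\le e^{2\kappa+2/(\kappa K)}=e^{0.2},
\qquad
\ev e^{-\zeta}=\tfrac12+\sqrt e\,\prob(\xi>1)<0.77 .
\]
By Cauchy--Schwarz, $\ev e^{A-\zeta/2}\le0.97$ and $\ev e^A\le2$. In both cases, therefore, the conditional mean of $e^{Z_{n-1}}$ is at most $0.97e^{Z_n}+2$.

Iterating gives $\ev[e^{Z_n}\mid Z_{n_0}]\le e^{Z_{n_0}}+67$, and so $\ev e^{Z_n-Z_{n_0}}\le68$. The inequality $(t_+)^2\le e^t$ and \eqref{eq:start} now yield $\ev Z_n^2\le C$. Hence
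\begin{equation}\label{eq:Yn}
\ev Y_n^2\le C\delta^2n^2\qquad(K\le n\le n_0).
\end{equation}

\emph{After a block is released.} The rows in $I_s$ are last used when $n=Km_s$. By \eqref{eq:Yn}, their partial sums just after that step have mean squared norm at most $2\ev Y_{Km_s}^2+2\delta^2m_s\le C\delta^2m_s^2$. Step 4 never reads the last $Km_s-1$ entries of these rows. Those entries are thus independent of $\vr$ and of the partial sums, and they add at most $|I_s|\,Km_s\delta^2$ to the mean squared norm. So $\ev\|\mG_{I_s}\vr\|^2\le C\delta^2m_s^2$. Summing this geometric series over the blocks $I_t$ with $t\ge s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
The smallest singular value of $\mG$ is at least $\sqrt N-\sqrt m-t$ with probability at least $1-2e^{-t^2/2}$ \citep[Corollary 5.35]{vershynin}. So it is at least $\sqrt N/2$ outside an event of probability $2e^{-N/32}$. The same bound then holds for each $\mG_{\le j}$. Because $\mL$ is lower triangular, the rows of $\mQ_{\le j}$ are an orthonormal basis of the row space of $\mG_{\le j}$. Off the exceptional event we thus have
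\begin{equation}\label{eq:GtoQ}
\|\mQ_{\le j}\vr\|^2\le\frac4N\|\mG_{\le j}\vr\|^2\qquad\text{for all $j$ and $\vr$.}
\end{equation}
On the exceptional event we use \eqref{eq:rnorm}. Together with Lemma~\ref{lem:drift}, this gives $\ev\|\mQ_{I_s}\vr\|^2\le C\delta^2m_s^2/N$. As $|I_s|\ge m_s/2$, the sum in \eqref{eq:frame} is at most $(C\delta^2/N)\sum_{s\ge1}m_{s-1}\rho_{m_s}$.

Every nonnegative nonincreasing $f$ satisfies
\begin{equation}\label{eq:dyadic}
\sum_{s\ge1}m_{s-1}f(m_s)\le6\sum_{k=0}^{m-1}f(k).
\end{equation}
Indeed, if $m_s\ge1$ then $m_{s-1}\le3m_s\le6|I_s|$ and $f(m_s)\le f(k)$ for $k\in I_s$, while the final term on the left is $f(0)$. So the sum in \eqref{eq:frame} is at most $C\delta^2\bar\rho_m$. By \eqref{eq:rnorm}, the first term of \eqref{eq:frame} is at most $\rho_m(\|\ve\|^2+C\delta^2(m+n_0))/N$. This proves \eqref{eq:steer}.

If $m>N/K$, the algorithm uses $m'=\lfloor N/K\rfloor<\min\{m,N\}$ samples. Its error is at most $C\delta^2(\rho_{m'}+\bar\rho_m)$, which is also true of RTN when $m'=0$. Monotonicity gives $\rho_{m'}\le N\bar\rho_m/(m'+1)\le K\bar\rho_m$.
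\end{proof}

\section{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

We need a special case of a lemma of \citet{bansalgarg}, and include its short proof.

\begin{lemma}\label{lem:iso}
If $W\subseteq\R^n$ has dimension at least $n/2$, there is a matrix $\mK\succeq0$ with trace one, range in $W$, and $\mK\preceq2\diag\mK$.
\end{lemma}

\begin{proof}
Suppose not. As $\mK\succeq0$ varies with trace one and range in $W$, the matrices $2\diag\mK-\mK$ form a compact convex set that misses the positive semidefinite cone. Separation gives $\mY\succeq0$ with $\vu^\T\mY\vu>2\vu^\T(\diag\mY)\vu$ for all unit $\vu\in W$. By compactness we may add a small multiple of $\mI$ to $\mY$. The positive semidefinite matrix $(\diag\mY)^{-1/2}\mY(\diag\mY)^{-1/2}$ then has at least $n/2$ eigenvalues above $2$. This is impossible, since its trace is $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
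Start at $\vw$, and call a coordinate \emph{free} if it is not at an endpoint of its interval. The walk has one stage for each level $m_s=\lfloor m/2^s\rfloor$, down to and including zero. Stage $s$ lasts while at least $\max\{2m_s,1\}$ coordinates are free.

To take a step, apply Lemma~\ref{lem:iso} on the free coordinates, with $W$ the vectors supported there and orthogonal to $V_{m_s}$. Write $\mK=\sum_{l=1}^p\vz^{(l)}{\vz^{(l)}}^\T$ with $p\le N$. Add one of the $2p$ vectors $\pm\eta\vz^{(l)}$, chosen uniformly, where $\eta$ is the largest value for which all of these moves stay in the box. At least one move fixes a new coordinate. The expected total number of steps is therefore at most $2N^2$.

Given the inputs, the walk is a bounded martingale. The conditional covariance of each step is at most twice its own diagonal, and this property is preserved by sums and expectations. Each coordinate stays in an interval of length at most $\delta$, so its total variance is at most $\delta^2/4$. This proves $\ev\vr\vr^\T\preceq\frac12\delta^2\mI$.

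The same reasoning applies to the displacement $\bm\Delta_s$ during stage $s$, conditionally on the past. This displacement is orthogonal to $V_{m_s}$ and is supported on the set $S_s$ of coordinates free when the stage begins. For every fixed $\vz$, we conclude that
\begin{equation}\label{eq:stage}
\ev[\ip{\vz}{\bm\Delta_s}^2\mid\text{past}]\le\frac{\delta^2}{2}\min_{\vv\in V_{m_s}}\|(\vz-\vv)_{S_s}\|^2 .
\end{equation}
Let $\vy$ be the position after stage $0$. Taking $\vz=\vx$ and $\vv=\mP_{V_m}\vx$ proves (a).

Different stages are uncorrelated, so their errors add. For $s\ge1$ we have $|S_s|<2m_{s-1}$. Taking $\vv=0$ and using $\sum_{s\ge1}2m_{s-1}\le4m$ proves (b).

For (c), let $\vu$ be a fixed unit vector. Each coordinate of $\sqrt N\mU\vu$ is a Rademacher sum of variance one, so $\ev\exp(N(\mU\vu)_i^2/4)\le\sqrt2$. For any set $S$ of size $k$, convexity gives
\[
\exp\Big(\frac{N}{4k}\|(\mU\vu)_S\|^2\Big)\le\frac1k\sum_{i=1}^N\exp\Big(\frac{N(\mU\vu)_i^2}{4}\Big).
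\]
By Jensen's inequality, $\ev\max_{|S|\le k}\|(\mU\vu)_S\|^2\le(4k/N)\log(\sqrt2N/k)$. Apply \eqref{eq:stage} to the rotated data with $\vz-\vv=\mU\mP_{V_{m_s}}^\perp\vx$ and $k=2m_{s-1}\le N$. The vector $\mP_{V_{m_s}}^\perp\vx$ is independent of $\mU$. So stage $s\ge1$ contributes at most
\[
\frac{4\delta^2m_{s-1}}{N}\,\rho_{m_s}\log\frac{N}{m_s+1}.
\]
Summing with \eqref{eq:dyadic} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

By scaling we may take $\delta=1$.

\begin{proof}[Proof of part (a)]
We use the second moment method, as \citet{turner} do for the discrepancy of Gaussian vectors. Construct $\mQ$ and $\mG$ as in steps 1 and 2, with a single block. Among all up-or-down roundings, choose one that minimizes $\|\mQ\vr\|$. Put $\eta=e^{-cN/m}$ and let $\mathcal E$ be the event that this minimum is at most $2\eta\sqrt m$. Lemma~\ref{lem:frame}, applied to $\vr1_{\mathcal E}$, gives the error bound. By \eqref{eq:GtoQ}, it remains to show that with probability $1-O(m/N)$ some rounding has $\|\mG\vr\|_\infty\le\eta\|\vr\|$.

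For the rest of this proof, let $\vr$ and $\vr'$ be the errors of two coordinatewise unbiased random roundings, independent given $\vw$ and independent of $\mG$. After averaging over $\vw$, the pairs $(r_i,r_i')$ are i.i.d.\ in $[-1,1]^2$, with $\ev r_i^2=1/6$ and $\ev r_ir_i'=0$. Put $T=12|\ip{\vr}{\vr'}|/N$. Hoeffding's inequality gives
\[
\prob(\|\vr\|^2<N/12)\le e^{-N/72},\qquad\prob(T>t)\le2e^{-Nt^2/288}.
\]
Let $p=\prob(|\xi|\le\eta)\ge\eta/3$ for a standard Gaussian $\xi$, and define
\[
Z=p^{-m}\,\prob\big(\|\vr\|^2\ge N/12,\ \|\mG\vr\|_\infty\le\eta\|\vr\|\ \big|\ \mG,\vw\big).
\]
Then $\ev Z\ge1-e^{-N/72}$. Two jointly Gaussian standard variables with correlation $\omega$ both lie in $[-\eta,\eta]$ with probability at most $\min\{p,p^2(1-\omega^2)^{-1/2}\}$. To see this, condition on the first and use that a centered interval has the largest Gaussian mass among intervals of its length. If $\|\vr\|^2$ and $\|\vr'\|^2$ are at least $N/12$, the relevant correlation satisfies $|\omega|\le T$. Also $(1-T^2)^{-m/2}\le e^{mT^2}$ for $T\le1/2$. Hence, for $m\le cN$ and $c$ small enough,
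\[
\ev Z^2\le\ev e^{mT^2}+p^{-m}\prob(T>1/2)
\le1+\frac{2m}{N/288-m}+2\cdot3^me^{cN-N/1152}\le1+\frac{Cm}N .
\]
It follows that $\prob(Z>0)\ge(\ev Z)^2/\ev Z^2\ge1-Cm/N$.
\end{proof}

For part (b) we use continuous learning with errors (CLWE). In dimension $k$, a sample is a pair $(\vy,z)$ with $\vy\sim\mathcal N(0,\mI/2\pi)$. In the planted case $z=\gamma\ip{\vy}{\vs}+\nu\bmod1$, where $\vs$ is a hidden random unit vector and $\nu\sim\mathcal N(0,\sigma^2/2\pi)$. In the null case $z$ is uniform on $[0,1)$ and independent of $\vy$. \citet{clwe} prove the following. If $\gamma\ge2\sqrt k$, $\sigma\in(0,1)$, and $\gamma/\sigma$ is polynomially bounded, then an efficient test with constant advantage between the two cases yields polynomial-time quantum algorithms that approximate GapSVP and SIVP within polynomial factors. The use of a short integer vector as such a test follows \citet{vafa} and \citet{bogdanov}. We extract this vector from two calls to the quantizer.

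\begin{proof}[Proof of part (b)]
Take $N=\lceil k^{(\alpha+2)/\epsilon}\rceil$ samples with $\gamma=2\sqrt k$ and $\sigma=N^{-\alpha}$. Collect them in $\mY\in\R^{k\times N}$ and $\vz\in[0,1)^N$. Draw $\mU$ uniformly among the orthogonal matrices whose first $k$ columns span the row space $W$ of $\mY$. Since $W$ is uniform, $\mU$ is Haar. Moreover,
\[
\mU\mS\mU^\T\succeq k^{-\alpha}\mP_W\qquad\text{and}\qquad\mU\mS\mU^\T\succeq N^{-\alpha}\mI .
\]
Draw $\vw$ uniformly from $[0,1)^N$. Obtain $\vw'$ by adding $1/2$ modulo $1$ to its first coordinate, so that $\vw'$ is also uniform. Run the quantizer on both, with errors $\vr$ and $\vr'$, and put $\vh=2(\vr-\vr')$. This is an integer vector with an odd first coordinate, so it is nonzero. The test accepts if $\ip{\vh}{\vz}$ is within $1/4$ of an integer.

In the null case $\vh$ is independent of $\vz$, and the test accepts with probability $1/2$. In the planted case, both runs succeed and $\|\mY\|_{\rm op}\le\sqrt N$ with probability at least $0.8-o(1)$. On this event $\vh^\T\mU\mS\mU^\T\vh\le16N^{-1-\epsilon}$, and so
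\[
\|\mY\vh\|\le4k^{\alpha/2}N^{-\epsilon/2}\le4/k,\qquad\|\vh\|\le4N^{\alpha/2}.
\]
Modulo $1$ we have $\ip{\vh}{\vz}=\gamma\ip{\mY\vh}{\vs}+\ip{\vh}{\bm\nu}$. The first term has absolute value at most $8/\sqrt k$. The noise $\bm\nu$ is independent of $\vh$, so the second term is conditionally Gaussian with standard deviation at most $4N^{-\alpha/2}$. The test therefore accepts with probability at least $0.8-o(1)$, which is a constant advantage.
\end{proof}

\end{document}
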